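# Optimal depth of quantum observable networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum observable networks were recently introduced as a quantization of feedforward neural networks. They start from fixed Hamiltonian terms and alternate real linear combinations with activation functions. When the terms commute, one sufficiently wide hidden layer represents everything that a deeper network can. Here, we determine how many layers this takes when the terms do not commute. On $n$ qubits, the worst-case answer is $n+O(1)$, for every continuous nonpolynomial activation function. For the lower bound, we give $n+1$ terms for which $n$ layers distinguish two GHZ states perfectly, while no shallower network of any width distinguishes them at all. The upper bound follows from a formula that gives the required depth of every family of terms up to an additive logarithm, through an invariant that we call the spin radius. We further prove that $O(\log n)$ layers suffice for local terms, and that a constant number suffices for arbitrary Pauli strings.

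## I. Introduction

### A. Background and motivation

A basic fact about classical neural networks is that width can replace depth: one hidden layer is already a universal approximator [1, 2]. It is natural to ask whether this survives quantization.

He, Liu, and Wilde quantized a neuron by applying its activation function to a parameterized Hamiltonian [3, 4]. In [3], they composed these neurons into *quantum observable networks*. Given Hermitian terms $H_1,\dots,H_J$ on $n$ qubits, such a network computes

$$A^{(0)}_j=H_j,\qquad A^{(\ell)}_i=\varphi\Big(\sum_j\theta^{(\ell)}_{ij}A^{(\ell-1)}_j+b^{(\ell)}_iI\Big),$$

where $\varphi$ acts by functional calculus, the parameters are real, and we have written the biases explicitly. We take the output $A$ to be a real linear combination of the last layer. The prediction on a state $\rho$ is $\operatorname{Tr}[A\rho]$.

We ask: *for given terms, after how many layers does further depth stop adding new observables?* To our knowledge, this question has not been considered. The closest work [5] treats a different setting, discussed in Section V.

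### B. Saturation depth

Define

$$V_0=\operatorname{span}_{\mathbb R}\{I,H_1,\dots,H_J\},\qquad V_{\ell+1}=\operatorname{span}_{\mathbb R}\{f(B):B\in V_\ell,\ f\colon\mathbb R\to\mathbb R\}.\tag{1}$$

Every output of an $\ell$-layer network lies in $V_\ell$, whatever its width and activation functions.

Conversely, if $\varphi$ is continuous and not a polynomial, then the functions $t\mapsto\varphi(at+b)$ span a dense subspace of the continuous functions on any compact set [2]. They therefore span all functions on the spectrum of $B$. So $V_\ell$ is exactly the set of outputs of $\ell$-layer networks with activation $\varphi$. This covers every activation function in [3]. Since $V_\ell$ is closed, allowing approximation does not enlarge it.

The union $\mathcal J=\bigcup_\ell V_\ell$ is the Jordan algebra generated by $V_0$, that is, the smallest real space containing $V_0$ and closed under squaring (compare [5, Theorem III.2]). We define the *saturation depth* as

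$$L=\min\{\ell:V_\ell=\mathcal J\}.$$

For commuting terms $L\le1$, because a generic element of $V_0$ separates their joint eigenspaces. In general, counting dimensions gives only $L<4^n$.

### C. Summary of contributions

We find the worst-case saturation depth up to an additive constant, and we identify the structure that makes it large. Table I summarizes the results.

| Terms on $n$ qubits | Saturation depth | Result |
|---|---|---|
| Arbitrary, worst case | between $n$ and $n+O(1)$ | Corollary 1 |
| Spin radius $R$ | between $R-1$ and $R+O\big(1+\log\frac{n+1}{R+1}\big)$ | Theorem 2 |
| $k$-local, with $k$ fixed | $O(\log n)$ | Theorem 3(a) |
| Pauli strings of any weight | $O(1)$ | Theorem 3(b) |

*Table I. Bounds on the saturation depth.*

Like the classical universal approximation theorem, the upper bounds concern representation only. The width may be as large as $4^n$, and the weights are not bounded. The absolute constants are large, and we have not optimized them.

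### D. Paper organization

Section II gives two examples in which width cannot replace depth. Section III introduces the spin radius and states the main theorem. Section IV treats local terms and Pauli strings. Section V discusses related work, and Section VI concludes. The appendices contain the proofs of the theorems.

## II. Width cannot replace depth

### A. The transverse-field Ising model

One layer is already insufficient for a model trained in [3]. Take the terms $\sigma_X^{(i)}$ and $\sigma_Z^{(i)}\sigma_Z^{(i+1)}$ on $n\ge4$ qubits, and let $O=\sigma_Y^{(1)}\sigma_Z^{(2)}\sigma_Y^{(3)}\sigma_Z^{(4)}$. Up to sign, $O$ is the product of the commuting operators $\sigma_X^{(1)}\sigma_X^{(3)}$ and $\sigma_Z^{(1)}\sigma_Z^{(2)}\sigma_Z^{(3)}\sigma_Z^{(4)}$. Both lie in $V_1$, so $O\in V_2$.

Now define the Majorana operators $a_s=\sigma_X^{(1)}\cdots\sigma_X^{(s-1)}\sigma_Z^{(s)}$ and $b_s=\sigma_X^{(1)}\cdots\sigma_X^{(s-1)}\sigma_Y^{(s)}$. Every $B\in V_0$ has the form $\beta I+i\sum_{s,t}h_{st}a_sb_t$ with $h$ real. A singular value decomposition of $h$ shows that $f(B)$ contains only monomials with equally many $a$'s and $b$'s. Since $O=-a_1a_2a_3a_4$, it is Hilbert–Schmidt orthogonal to all of $V_1$.

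### B. Distinguishing GHZ states

Much larger separations are possible. Let

$$\gamma_j=\sigma_Z^{(1)}\cdots\sigma_Z^{(j-1)}\sigma_X^{(j)},\qquad |\mathrm{GHZ}_\pm\rangle=\frac{|0^n\rangle\pm|1^n\rangle}{\sqrt2}.$$

**Theorem 1.** *Let $n\ge2$, and take the terms $\gamma_1,\dots,\gamma_n,|0^n\rangle\langle0^n|$. Every element of $V_{n-1}$ has the same expectation in $|\mathrm{GHZ}_+\rangle$ and $|\mathrm{GHZ}_-\rangle$. On the other hand, a network with $n$ layers and width $O(n)$ outputs an observable $A$ with $A|\mathrm{GHZ}_\pm\rangle=\pm|\mathrm{GHZ}_\pm\rangle$.*

*Proof.* See Appendix A. ∎

The reason is that every real combination of the $\gamma_j$ squares to a scalar. An activation function thus produces something new only near the vacuum, and each layer extends the affected region by one unit of Hamming weight.

## III. Spin radius and optimal depth

We now show that this mechanism is the only source of more than logarithmic depth.

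Call $x$ a *spin vector* if there are a real linear form $\alpha$ and a real quadratic form $q$ on $V_0$ such that

$$\big(B-\alpha(B)I\big)^2x=q(B)\,x\qquad\text{for all }B\in V_0.\tag{2}$$

This is the relation that defines the Jordan algebras known as spin factors [6]. In Theorem 1, every basis state of Hamming weight at least two is a spin vector.

Let $D$ be the orthogonal complement of the set of spin vectors, and define

$$D_r=\operatorname{span}\{B_1\cdots B_rx:\ B_i\in V_0,\ x\in D\}.$$

These spaces increase with $r$. The *spin radius* $R$ is the least $r\ge0$ with $D_r=D_{r+1}$.

**Theorem 2.** *There is an absolute constant $c$ such that, for all Hermitian terms $H_1,\dots,H_J$ on $n$ qubits, $R\le\min\{n,J\}$ and*

$$R-1\ \le\ L\ \le\ R+c\Big(1+\log_2\frac{n+1}{R+1}\Big).\tag{3}$$

*Proof.* See Appendices B–D. ∎

**Corollary 1.** *For $n\ge2$, the largest saturation depth on $n$ qubits lies between $n$ and $n+O(1)$.*

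*Proof.* The lower bound is Theorem 1. For the upper bound, set $u=n-R\ge0$. Then $\frac{n+1}{R+1}\le1+u$ and $c\log_2(1+u)\le u+O(1)$. ∎

The upper bound in (3) rests on three steps.

1. A network natively forms only anticommutators. However, $D$ splits into pieces that each have three orthogonal copies, and these copies provide workspace for ordinary products.
2. After $R$ further layers, this workspace reaches all of $D_R$.
3. Generic eigenspaces then behave as quantum error-correcting codes, which supply more copies. With $m$ copies, a constant number of layers multiplies $m$ operators, and doing so yields $m^2$ copies.

## IV. Local Hamiltonians and Pauli strings

The projector in Theorem 1 acts on every qubit and is not a Pauli string. Either restriction lowers the depth sharply.

**Theorem 3.** *(a) If every term acts on at most $k$ qubits, then $R\le k!\,2^{(k+1)^2}$. Hence $L=O(\log n)$ for fixed $k$.*

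*(b) If every term is a Pauli string, then $L$ is bounded by an absolute constant.*

*Proof.* See Appendix E. ∎

Part (a) covers the $k$-local setting of [3], with no assumption on geometry. Part (b) covers all models in the numerical experiments there. Together with Theorem 1, it shows that adding one rank-one term can raise the saturation depth from $O(1)$ to at least $n$.

## V. Connections with Kolmogorov–Arnold networks and Jordan algebras

Nguyen et al. [5] study essentially the recursion (1), but with the operators as variable inputs, so that one choice of weights must work for every input. They identify the reachable set as the Jordan algebra. They also prove that the nested anticommutator of $m$ inputs needs $m-1$ layers, in their counting, already on matrices of size greater than $m/2$. On $n$ qubits, their depth can therefore be exponential in $n$.

In a quantum observable network the terms are fixed, and the weights may depend on them. Corollary 1 shows that the depth then falls to $n+O(1)$, so their lower bound does not transfer. Theorem 1 uses the same nested anticommutator as a witness, but proves its hardness at one explicit tuple.

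Several of our tools have classical origins:

- The rank argument in Lemma 3 is modeled on Nisan's [7].
- Lemma 5 is a depth-counting version of the idea behind Jacobson's coordinatization theorem and Zelmanov's tetrad eaters (see [8]).
- Lemma 6 uses the Knill–Laflamme condition [9], and it adapts the bound on the diameter of a graph in terms of its minimum degree [10].

One cannot shorten the proof by starting from a nondegenerate Hamiltonian. Laffey's counterexample to Kippenhahn's conjecture [11] gives an irreducible $V_0$ in which every eigenvalue of every element is degenerate.

## VI. Conclusion

The single hidden layer of classical universal approximation becomes $n+O(1)$ layers for quantum observable networks on $n$ qubits. The linear growth comes entirely from regions of Hilbert space on which the terms obey Majorana relations.

Several questions remain. We do not know whether a constant depth suffices for $k$-local terms. The best constant for Pauli strings is also open, and Section II A shows that it is at least two. Finally, it would be useful to know how these bounds change when the weights are required to be polynomially bounded.

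## Appendix A: Preliminaries and proof of Theorem 1

### 1. Notation and basic facts

Projections are orthogonal, and $\{X,Y\}=XY+YX$. For spaces of operators, $UV$ and $V^r$ denote spans of products, taken over $\mathbb R$ when the spaces are real. For a vector $x$ or a subspace $M$, the expressions $Vx$ and $VM$ denote complex spans.

Let $X,Y,Z\in V_\ell$. Polarization gives $\{X,Y\}\in V_{\ell+1}$, and therefore

$$2(XYZ+ZYX)=\{X,\{Y,Z\}\}+\{Z,\{X,Y\}\}-\{Y,\{X,Z\}\}\in V_{\ell+2}.$$

Thus every Hermitian element of $V_\ell^3$ lies in $V_{\ell+2}$. The projection onto the common kernel of a subset of $V_\ell$ also lies in $V_{\ell+2}$, because it is a function of a finite sum of squares. We use these facts without further comment.

**Lemma 1.** *Let $U$ be a real space of Hermitian matrices containing $I$, and let $B\in U$ have the largest possible number of distinct eigenvalues. Then $QUQ=\mathbb RQ$ for every eigenprojection $Q$ of $B$.*

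*Proof.* Suppose that $X\in U$ and $QXQ\notin\mathbb RQ$. By first-order perturbation theory, the eigenvalue belonging to $Q$ splits in $B+\varepsilon X$ for small $\varepsilon\ne0$. Distinct eigenvalues remain distinct, which contradicts maximality. ∎

### 2. Proof of Theorem 1 (GHZ separation)

Let $\mathcal S=\operatorname{span}_{\mathbb R}\{I,\gamma_1,\dots,\gamma_n\}$. Each $G\in\mathcal S$ satisfies a quadratic equation, so $f(G)\in\mathcal S$. Let $N_\ell$ be spanned by the basis states of weight at most $\ell$.

We claim that every element of $V_\ell$ has the form $G+K$, with $G\in\mathcal S$ and $K$ Hermitian with range in $N_\ell$. This holds for $\ell=0$. Given such $G$ and $K$, the space $M=N_\ell+GN_\ell\subseteq N_{\ell+1}$ is invariant under both, and $K$ vanishes on $M^\perp$. Hence $f(G+K)-f(G)$ vanishes on $M^\perp$ and has range in $M$. The claim follows by induction.

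In particular, $\langle1^n|A|0^n\rangle=0$ for all $A\in V_{n-1}$. This proves the first assertion.

For the second, set $C_0=|0^n\rangle\langle0^n|$ and $C_j=\{\gamma_j,C_{j-1}\}\in V_j$. Expanding gives

$$C_j=\sum_{z\in\{0,1\}^j}\pm|\bar z\,0^{n-j}\rangle\langle z\,0^{n-j}|,$$

where $\bar z$ is the complement of $z$. So one of $\pm C_n$ is the required observable.

To bound the width, note that $C_{j-1}\pm\gamma_j$ has its eigenvalues among $\pm1$ and $(\pm1\pm\sqrt5)/2$. Each of the two squares that form $C_j$ thus takes at most six neurons. Carrying each $\gamma_i$ to the next layer takes at most two. ∎

## Appendix B: Derivations for the spin radius

Let $E$ and $F_r$ be the projections onto $D$ and $D_r$.

### 1. Sectors of spin vectors

Consider polynomials $p_B(t)$ on $V_0\times\mathbb R$ of two kinds: $t-\alpha(B)$, and $(t-\alpha(B))^2-q(B)$ with $q$ not the square of a real linear form. For each such $p$, let $\Pi_p$ be the projection onto

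$$\Omega_p=\{x:\ p_B(B)x=0\text{ for all }B\in V_0\}.$$

**Lemma 2.** *(a) The spaces $\Omega_p$ are mutually orthogonal, their sum is $D^\perp$, and $\Pi_p,E\in V_2$.*

*(b) $\Pi_pV_0\Pi_{p'}=0$ for $p\ne p'$.*

*(c) If $x\in D_r^\perp$ and $B_i\in V_0$, then $B_1\cdots B_r\Pi_px=\Pi_pB_1\cdots B_rx$. Consequently, $\Pi_p$ commutes with every $F_r$.*

*Proof.* The polynomials $p$ are irreducible and monic in $t$, so any two have nonzero resultant. For generic $B$, the polynomials $p_B$ and $p'_B$ thus have no common root, and the $B$-invariant spaces $\ker p_B(B)$ and $\ker p'_B(B)$ are orthogonal. This gives $\Omega_p\perp\Omega_{p'}$ and, by continuity in $B$, part (b). In particular, only finitely many $\Omega_p$ are nonzero.

Each $\Omega_p$ consists of spin vectors. For the converse, we need only consider (2) with $q=\lambda^2$ for a linear form $\lambda$. If $\lambda=0$, then $x$ is a common eigenvector of $V_0$. Otherwise, the linear map $B\mapsto(B-\alpha(B))x$ vanishes on $\ker\lambda$, so it equals $\lambda(B)y$ for a fixed vector $y$. Then (2) and continuity give $(B-\alpha(B))y=\lambda(B)x$ for all $B$. Hence $x+y$ and $x-y$ lie in spaces $\Omega_p$ of the first kind. This shows that $\sum_p\Omega_p=D^\perp$.

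The space $\Omega_p$ is the kernel of a finite sum of operators $p_B(B)^2\in V_1$. So $\Pi_p\in V_2$, and $E=I-\sum_p\Pi_p\in V_2$.

For (c), let $x\in D_1^\perp$, so that $x,Bx\in D^\perp$. The vectors $B\Pi_px-\Pi_pBx\in\ker p_B(B)$ sum to zero. For generic $B$ they are mutually orthogonal, so each vanishes. Continuity gives the case $r=1$, and iteration gives the general case. It follows that $V_0^r\Pi_px\perp D$ for $x\in D_r^\perp$, so $\Pi_p$ preserves $D_r^\perp$. ∎

### 2. Proof that $R\le\min\{n,J\}$

For a set $S$ of indices, let $H_S$ be the product of the $H_j$ with $j\in S$, in increasing order.

**Lemma 3.** *Let $r\ge1$, and let $x\in\Omega_p\cap D_r\cap D_{r-1}^\perp$ be nonzero. Then the multilinear map $(B_1,\dots,B_r)\mapsto EB_1\cdots B_rx$ on $V_0$ is alternating. After relabeling the terms, $w=EH_1\cdots H_rx$ is nonzero, and the $2^r$ vectors $H_S^\dagger w$ with $S\subseteq\{1,\dots,r\}$ are linearly independent.*

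*Proof.* We have $EV_0^{r-1}x=0$ and $EV_0^rx\ne0$. Suppose that $B_i=B_{i+1}=B$. By Lemma 2(c), the vector $y=B_{i+2}\cdots B_rx$ lies in $\Omega_p$, so $B^2y\in\operatorname{span}\{y,By\}$. The word therefore shortens, and the map vanishes. Hence it is alternating.

The map also vanishes when an argument is $I$. It is thus nonzero on some $r$ distinct terms, which we label $H_1,\dots,H_r$.

For $|S|\le|T|$, consider

$$\langle H_S^\dagger w,H_{T^c}x\rangle=\langle w,EH_SH_{T^c}x\rangle.$$

If $S\neq T$, the word is either shorter than $r$ or has a repeated letter, so this is zero. If $S=T$, it is $\pm\|w\|^2$. The matrix of these inner products is triangular with nonzero diagonal, which proves independence. ∎

If $R\ge1$, the nonzero space $D_R\cap D_{R-1}^\perp$ lies in $D^\perp$ and is preserved by each $\Pi_p$. Lemma 3 therefore applies with $r=R$. It gives $R\le J$ and $2^R\le2^n$.

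### 3. Proof that $L\ge R-1$

**Lemma 4.** *(a) If $x\notin D_r^\perp$, there is $C\in V_{r+2}$ with range in $D_r$ such that $0\ne Cx\in D$. Moreover, $F_r\in V_{r+4}$.*

*(b) $V_\ell D\subseteq D_{\ell+1}$.*

*Proof.* (a) Take the least $j\le r$ for which some $EB_1\cdots B_jx$ with $B_i\in V_0$ is nonzero, and put

$$C=\{B_j,\{\cdots\{B_1,E\}\cdots\}\}\in V_{j+2}.$$

Its summands have the form $uEv$, where $u$ and $v$ are words of total length $j$. So its range lies in $D_j$, and minimality gives $Cx=EB_1\cdots B_jx$. The common kernel of all these operators $C$ is $D_r^\perp$, so $F_r\in V_{r+4}$.

(b) Let $\mathcal S=\sum_p\Pi_pV_0\Pi_p$. Since $\mathcal SD=0$, it suffices to write each element of $V_\ell$ as $G+K$, with $G\in\mathcal S$ and $K$ Hermitian with range in $D_{\ell+1}$. For $B\in V_0$, Lemma 2(b) allows $G=(I-E)B(I-E)$.

For the inductive step, let $G=\sum_p\Pi_pB_p\Pi_p$. By Lemma 2(b),

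$$(\Pi_pB_p\Pi_p)^2=\Pi_pB_p^2\Pi_p-\Pi_pB_pEB_p\Pi_p.$$

Hence

$$G^2=\sum_p(a_pG+b_p)\Pi_p+K',\tag{4}$$

where $a_p,b_p$ are real and $K'$ is Hermitian with range in $D_1$. So the space $M=D_{\ell+1}+GD_{\ell+1}\subseteq D_{\ell+2}$ is invariant under $G$, $K$, and every $\Pi_p$.

Both $K$ and $K'$ vanish on $M^\perp=\bigoplus_p(M^\perp\cap\Omega_p)$. By (4), $f(G+K)$ is an affine function of $G$ on each summand. It therefore agrees on $M^\perp$ with an element of $\mathcal S$, and the difference is Hermitian with range in $M$. ∎

For $R\ge1$, apply (a) to a nonzero $x\in D_R\cap D_{R-1}^\perp$. This gives $C\in\mathcal J$ with $ECx\ne0$, so $CD\not\subseteq D_{R-1}$. Since $C\in V_L$, part (b) gives $L+1\ge R$.

## Appendix C: Derivations for fast multiplication

In this appendix, $U_0$ is a real space of real symmetric $d\times d$ matrices containing $I$, acting on $\mathbb C^d$. The spaces $U_\ell$ are defined from it as in (1). Let $\mathcal A$ be the complex algebra generated by $U_0$, and let $\Delta\le d$ be the largest dimension of an irreducible $\mathcal A$-invariant subspace.

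### 1. Products of bounded length

Call a nonzero projection $Q\in U_0$ *threefold* if there are projections $P_1,P_2,P_3\in U_0$ with sum $I$ such that $QP_iQ=c_iQ$ with every $c_i>0$. Call $U_0$ *prepared* if, for every $x\neq0$, there are a threefold $Q$ and $C\in U_0$ with $QCx\ne0$.

**Lemma 5.** *If $U_0$ is prepared, then $U_\ell^6\subseteq U_{\ell+20}^3$ for all $\ell\ge3$.*

*Proof.* Some finite sum $G=\sum CQC\in U_2$ is positive definite, and $G^{-1}\in U_3$. Inserting $I=G^{-1}G$ in the middle of a product gives $U_\ell^6\subseteq\sum_QU_\ell^5QU_\ell^5$, where $Q$ ranges over threefold projections.

Fix such a $Q$ and put $v_j=P_jQ/\sqrt{c_j}$, so that $v_i^\dagger v_j=\delta_{ij}Q$. For an operator $y=yQ$ and $i\ne j$, define

$$[y]_{ij}=P_iyv_j^\dagger+v_jy^\dagger P_i.$$

Say that $y$ is *stored at level $m$* if all six of these operators lie in $U_m$. The operator $Q$ is stored at level $2$.

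Suppose that $y$ is stored at level $m\ge2$, and let $X\in U_m$. Put $X_{ii}=P_iXP_i$, and $X_{ki}=P_kXP_i+P_iXP_k$ for $k\ne i$. These operators lie in $U_{m+2}$. Direct multiplication gives

$$\{X_{ki},[y]_{ij}\}=[XP_iy]_{kj}\qquad\text{if }j\notin\{i,k\},$$

$$\{[z]_{kj},\,v_jv_{j'}^\dagger+v_{j'}v_j^\dagger\}=[z]_{kj'}\qquad\text{if }z=zQ\text{ and }k,j,j'\text{ are distinct}.$$

For each $i$ and $k$, the first identity supplies $[XP_iy]_{kj}$ for one $j\ne k$, and the second supplies it for the other. Summing over $i$ shows that $Xy$ is stored at level $m+4$.

Thus all $y,z\in U_\ell^5Q$ are stored at level $\ell+20$. For $j\notin\{i,k\}$,

$$P_iyz^\dagger P_k=P_i\,[y]_{ij}\,[z]_{kj}\in U_{\ell+20}^3.$$

Summing over $i$ and $k$ completes the proof. ∎

For prepared $U_0$, let $W_i\subseteq\mathcal A$ be the complex span of $U_{3+43i}^3$. Each $W_i$ contains $U_0$ and is closed under adjoints. Furthermore,

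$$W_i^2\subseteq W_{i+1},\qquad y^k\in W_{i+1}\quad\text{for all }y\in W_i\text{ and }k\ge0.\tag{5}$$

The first property follows from Lemma 5. For the second, let $\ell\ge3$, $y\in U_\ell^3$, and $g=I-\varepsilon y$ with $\varepsilon$ small and real. Then $g^\dagger g\in U_{\ell+22}$, so

$$g^{-1}=(g^\dagger g)^{-1}g^\dagger\in U_{\ell+23}^4\subseteq U_{\ell+43}^3.$$

The Taylor coefficients $y^k$ of $g^{-1}$ lie in the same space. For $y,y'\in U_\ell^3$, so do the coefficients of the polynomial $t\mapsto(y+ty')^k$. Evaluating it at $t=\sqrt{-1}$ proves (5).

### 2. Products of unbounded length

Say that a subspace $W\subseteq\mathcal A$ has *spread $m$* if

$$\dim Wx\ge\min\{m,\dim\mathcal Ax\}\qquad\text{for every vector }x.$$

The space $W_0$ has spread $2$, because it contains $I$ and generates $\mathcal A$.

**Lemma 6.** *Suppose that $W_i$ has spread $m$, for an integer $m\ge2$. Then:*

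*(a) If $m>\Delta$, then $W_{i+5}=\mathcal A$.*

*(b) $W_i^{3m}\subseteq W_{i+19}$.*

*(c) $W_{i+19}$ has spread $m^2$.*

*Proof.* Write $W=W_i$. Apply Lemma 1 to the Hermitian part of $W_{i+2}\supseteq W^4$. This gives projections $Q_a\in W_{i+3}$ with sum $I$ and $Q_aW^4Q_a=\mathbb CQ_a$. Hence $u^\dagger v=\langle u,v\rangle Q_a$ defines an inner product on $W^2Q_a$. For each unit vector $x$ in the range of $Q_a$, the map $u\mapsto ux$ is an isometry.

Call $a$ *closed* if $\dim WQ_a<m$, and *open* otherwise. If $a$ is closed, the spread assumption gives $Wx=\mathcal Ax$ for such $x$. By the isometry, $W^2Q_a=WQ_a$, and so $\mathcal AQ_a=WQ_a$. Therefore the ideal

$$\mathcal I=\sum_{a\text{ closed}}\mathcal AQ_a\mathcal A$$

lies in $W_{i+5}$. If $a$ is open, choose orthonormal $v_1=Q_a,v_2,\dots,v_m$ in $WQ_a$.

(a) Suppose that $a$ is open. Some irreducible subspace contains a unit vector $x=Q_ax$. It then contains the $m$ orthonormal vectors $v_tx$, so $m\le\Delta$. If $m>\Delta$, every $a$ is therefore closed, and $\mathcal I=\mathcal A$.

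(b) For open $a$ and Hermitian $B\in W_{i+5}$, consider the map

$$(x_0,\dots,x_{m-1})\mapsto\sum_tB^tx_t,\qquad x_t\in\operatorname{ran}Q_a.\tag{6}$$

It is injective for $B=\sum_{t<m}(v_{t+1}v_t^\dagger+v_tv_{t+1}^\dagger)$, since then $B^tQ_a-v_{t+1}\in\operatorname{span}\{v_1,\dots,v_t\}$ for $t<m$. Injectivity is the nonvanishing of a Gram determinant, which is a polynomial in $B$. So a single $B$ makes (6) injective for all open $a$. Let $P_\lambda\in W_{i+6}$ be its eigenprojections.

Let $\Sigma$ be any set of fewer than $m$ eigenvalues of $B$. By injectivity, $\prod_{\lambda\in\Sigma}(B-\lambda)$ annihilates no nonzero vector in the range of an open $Q_a$. Hence

$$G=\sum_{a\text{ closed}}Q_a+\sum_{a\text{ open}}\ \sum_{\lambda\notin\Sigma}Q_aP_\lambda Q_a\in W_{i+8}$$

is positive definite. From $I=G^{-1}G$ we obtain

$$I\in\mathcal I+\sum_{\lambda\notin\Sigma}W_{i+10}P_\lambda W_{i+10}.\tag{7}$$

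Given $y_1,\dots,y_m\in W$, expand the $m$ identities in $Iy_1Iy_2\cdots Iy_m$ from left to right using (7). In each summand, take $\Sigma$ to be the set of eigenvalues already used. Modulo $\mathcal I$, the product becomes a sum of terms

$$z_0P_{\lambda_1}z_1P_{\lambda_2}\cdots z_{m-1}P_{\lambda_m}z_m,$$

with $z_t\in W_{i+12}$ and with the $\lambda_t$ distinct. Because they are distinct, such a term equals $z_0N^{m-1}z_m$, where

$$N=\sum_{t=1}^{m-1}P_{\lambda_t}z_tP_{\lambda_{t+1}}\in W_{i+14}.$$

By (5), $W^m\subseteq W_{i+17}$, and (b) follows.

(c) By (b), it suffices to show that $W^{3m}$ has spread $m^2$. Suppose that $W^{3m}x\ne\mathcal Ax$. Then the spaces $W^jx$ increase strictly for $j\le3m$. For $j=2,5,\dots,3m-1$, choose a nonzero $x_j\in W^jx$ orthogonal to $W^{j-1}x$.

The space $Wx_j$ lies in $W^{j+1}x$ and is orthogonal to $W^{j-2}x$. These $m$ spaces are therefore mutually orthogonal, and each is orthogonal to $x$.

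If $\dim Wx_j<m$, then $\mathcal Ax_j=Wx_j\perp x$. This would give $x_j\perp\mathcal Ax$, which is impossible. So each space has dimension at least $m$, and $\dim W^{3m}x\ge m^2$. ∎

Iterating (c) and then applying (a), we find that if $W_i$ has spread $m\ge2$, then

$$W_{i'}=\mathcal A\qquad\text{for some }i'=i+O\Big(1+\log\Big(1+\frac{\log d}{\log m}\Big)\Big).\tag{8}$$

Taking entrywise real parts, every real symmetric matrix in $\mathcal A$ then lies in $U^3_{3+43i'}$, and hence in $U_{5+43i'}$.

## Appendix D: Proof of Theorem 2 (upper bound)

Replace each $H_j$ by the real symmetric matrix

$$\begin{pmatrix}\operatorname{Re}H_j&-\operatorname{Im}H_j\\ \operatorname{Im}H_j&\operatorname{Re}H_j\end{pmatrix}.$$

The new tuple is unitarily equivalent to $(H_j\oplus\overline{H_j})_j$. The replacement is injective and commutes with functional calculus, so $L$ is unchanged. It sends $D_r$ to $D_r\oplus\overline{D_r}$, so $R$ is unchanged. We may thus assume that all $V_\ell$ consist of real symmetric matrices of size $2^{n+1}$.

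### 1. Threefold projections in $D$

**Lemma 7.** *The projection $E$ is a sum of projections $Q\in V_5$ with the following property. There are mutually orthogonal projections $P_1,P_2\in V_7$, with ranges in $D_2$, such that $QP_iQ=c_iQ$, where $c_1,c_2>0$ and $c_1+c_2<1$.*

*Proof.* Apply Lemma 1 to $EV_1E\subseteq V_4$, acting on $D$. This writes $E$ as a sum of projections $Q\in V_5$ with $QV_1Q=\mathbb RQ$. Fix a unit vector $x$ in the range of one of them.

We first show that $x$ has nonzero components in at least three eigenspaces of some $B\in V_0$. Suppose not. Let $\pi$ be the projection onto $x^\perp$. Then $\pi B^2x=a(B)\,\pi Bx$ for every $B\in V_0$, with some real number $a(B)$.

If $\pi Bx$ vanishes identically, then $x$ is a common eigenvector. Otherwise, choose a real linear functional $\psi$ such that $\lambda(B)=\psi(\pi Bx)$ is not identically zero. The quadratic form $\psi(\pi B^2x)$ vanishes on $\ker\lambda$, so it equals $2\alpha\lambda$ for a linear form $\alpha$. Thus $a(B)=2\alpha(B)$ off $\ker\lambda$, and by continuity $\pi(B-\alpha(B))^2x=0$ for all $B$. In both cases $x$ is a spin vector, contradicting $x\in D$.

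Grouping the eigenprojections of $B$, we obtain projections $T_1,T_2,T_3\in V_1$ with sum $I$ and $T_ix\ne0$. Then $QT_iQ=c_iQ$, where the $c_i$ are positive and sum to one. For $i=1,2$, take $P_i=T_iQT_i/c_i$. These are mutually orthogonal projections with $QP_iQ=c_iQ$. Their ranges lie in $V_1D\subseteq D_2$, by Lemma 4(b). ∎

### 2. A first bound

Let $\bar R=\max\{R,2\}$ and $F=F_{\bar R}$. The projection $F$ commutes with $V_0$, so we may treat $\mathcal J(I-F)$ and $\mathcal JF$ separately.

By Lemma 2(c), each projection $\Pi_p(I-F)$ commutes with $V_0$, and these projections sum to $I-F$. The space $\sum_pV_0\Pi_p(I-F)$ contains $V_0(I-F)$ and is closed under squaring. It therefore contains $\mathcal J(I-F)$. Since $F\in V_{\bar R+4}$,

$$\mathcal J(I-F)\subseteq V_{\bar R+6}.\tag{9}$$

It remains to treat $\mathcal JF$, and we may assume that $D\neq0$.

For $s\ge2$, consider the space $U_0^{(s)}=F_sV_{s+5}F_s$, acting on $D_s$ in a real orthonormal basis. Extending operators by zero, we have $U_\ell^{(s)}\subseteq V_{s+7+\ell}$. This follows by induction, because a function of $B$ computed on $D_s$ extends to $f(B)-f(0)(I-F_s)$.

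The projections $Q$ of Lemma 7 are threefold in $U_0^{(s)}$, with $P_3=F_s-P_1-P_2$. They sum to $E$, so Lemma 4(a) shows that $U_0^{(s)}$ is prepared.

Let $\mathcal A_s$ and $W_i^{(s)}$ be the corresponding objects of Appendix C. Applying (8) with $m=2$ gives an absolute constant $\kappa$ such that

$$\mathcal A_s\subseteq\operatorname{span}_{\mathbb C}V_\ell^3\qquad\text{whenever }\ell\ge s+\kappa\log_2(n+1).\tag{10}$$

The set $\mathcal JF$ consists of real symmetric elements of $\mathcal A_{\bar R}$. Hence (9) and (10) give $L\le R+O(\log(n+1))$. This proves (3) when $R+1\le\sqrt{n+1}$, and also when $n$ is bounded by an absolute constant.

### 3. Removing the logarithm when $R$ is large

We may now assume that $n$ is large and that $R+1>\sqrt{n+1}$. Then $s=\lceil R/2\rceil$ satisfies $s\ge2$ and $s+\kappa\log_2(n+1)\le R$. Multiplying (10) by $F$ shows that $\mathcal A_s\subseteq W_0^{(R)}$.

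We claim that $W_1^{(R)}$ has spread $2^s$. Fix $x\in D_R$, and set

$$M=\mathcal A_sEV_{R+2}\,x\subseteq D_s.$$

Since $E\in\mathcal A_s$, we have $M\subseteq W_1^{(R)}x$. The space $M$ is invariant under $\mathcal A_s$, which contains $F_{s-1}$, $F_s\Pi_p$, and $F_sH_jF_s$.

*Case 1: $M\subseteq D_{s-1}$.* Then $H_jM=F_sH_jF_sM\subseteq M$. So $M$ and $M^\perp$ are invariant under every $V_\ell$. Let $x'\in D_R$ be the component of $x$ in $M^\perp$. For every $C\in V_{R+2}$,

$$ECx'=ECx-EC(x-x')\in M\cap M^\perp=\{0\}.$$

Lemma 4(a) forces $x'=0$. Thus $x\in M$, and $\mathcal A_Rx\subseteq M$.

*Case 2: $M\not\subseteq D_{s-1}$.* Applying $F_s-F_{s-1}$ and a suitable $F_s\Pi_p$, we find a nonzero $y\in M\cap\Omega_p\cap D_{s-1}^\perp$. Lemma 3 gives $2^s$ independent vectors $H_S^\dagger EH_1\cdots H_sy$. Words of length at most $s$ map $D$ into $D_s$, so every $H_j$ in these expressions can be replaced by $F_sH_jF_s$. The vectors therefore lie in $M$, and $\dim M\ge2^s$.

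This proves the claim. Applying (8) with $m=2^s$ and $d\le2^{n+1}$ gives $\mathcal JF\subseteq V_\ell$ for some

$$\ell=R+O\Big(1+\log\frac{n+1}{R+1}\Big).$$

Together with (9), this proves (3). ∎

## Appendix E: Proof of Theorem 3

### 1. Local terms

We may assume that $k\le n$, and we assign to each term a support of exactly $k$ qubits. Put $t=2^{k+1}$, and suppose that $R>k!\,t^{k+1}$. Take $x$, $w$, and $H_1,\dots,H_R$ from Lemma 3.

The sunflower lemma [12] states that any family of more than $k!\,(t-1)^k$ distinct $k$-sets contains $t$ sets whose pairwise intersections all coincide. Either $t$ of our $R$ terms have the same support, or this lemma applies to their supports. After reordering, $H_1,\dots,H_t$ therefore act on a common core of at most $k$ qubits, and otherwise on disjoint sets.

Consider the standard polynomial

$$S_t=\sum_\tau\operatorname{sgn}(\tau)H_{\tau(1)}\cdots H_{\tau(t)},$$

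where $\tau$ ranges over permutations. The Amitsur–Levitzki theorem [13] states that the standard polynomial of degree $2d$ vanishes on matrices of size at most $d$.

Expand each $H_j$ as a sum of tensor products of an operator on the core and an operator outside it. The outside factors of different terms commute, so the theorem with $d=2^k$ gives $S_t=0$. However, the alternating property in Lemma 3 gives

$$E\,S_t\,H_{t+1}\cdots H_Rx=\pm t!\,w\ne0.$$

This is a contradiction, so $R\le k!\,t^{k+1}=k!\,2^{(k+1)^2}$. Theorem 2 then bounds $L$. ∎

### 2. Pauli strings

We use only that the terms square to $I$ and pairwise commute or anticommute. These properties survive the replacement made in Appendix D.

Conjugation by $H_j$ preserves $V_0$, so $H_j$ maps spin vectors to spin vectors. Hence $D$ is invariant and $R=0$. By (9), we may assume that $D\ne0$ and restrict all operators to $D=D_2$. It suffices to prove that $W_i=\mathcal A$ for an absolute constant $i$, where $W_i=W_i^{(2)}$ and $\mathcal A=\mathcal A_2$. Here $\mathcal A$ is generated by the restricted terms.

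*The spread grows exponentially.* Suppose that $V_0^mx\ne\mathcal Ax$. Then there is a vector $w\perp V_0^{m-1}x$ such that, after relabeling, $\langle w,H_1\cdots H_mx\rangle\ne0$. The letters are distinct, because a word with a repeated letter shortens.

For $S,T\subseteq\{1,\dots,m\}$ with $|S|\le|T|$, the number $\langle w,H_{T^c}H_Sx\rangle$ is nonzero exactly when $S=T$. So the $2^m$ vectors $H_Sx$ are independent, and $V_0^m$ has spread $2^m$. By Lemma 6(b), if $W_i$ has spread $m\ge2$, then $W_{i+19}$ has spread $2^m$.

*The initial spread controls $\Delta$.* Choose a unit vector $x$ that minimizes $t=\dim V_0x$. Then $W_0$ has spread $m=\max\{t,2\}$. We show that $\Delta\le2^{25^t}$.

Choose a maximal set $\mathcal C$ of indices for which the unit vectors $H_jx$ are pairwise more than $1/2$ apart. Comparing volumes in $\mathbb R^{2t}$ gives $|\mathcal C|\le25^t$. For each $j$, maximality provides $c(j)\in\mathcal C$ such that the unitary $K_j=H_{c(j)}H_j$ satisfies $\|K_jx-x\|\le1/2$.

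If $K_i$ and $K_j$ anticommuted, then the unit vector $y=K_iK_jx$ would satisfy both $\|y-x\|\le1$ and $\|y+x\|\le1$. This contradicts the parallelogram law. So the $K_j$ commute.

Up to sign, every word in the terms equals $H_S$ times a product of the $K_j$, for some $S\subseteq\mathcal C$. Each irreducible subspace is generated by a common eigenvector of the $K_j$, so its dimension is at most $2^{|\mathcal C|}$. This proves the bound on $\Delta$.

Finally, $2^{2^{2^m}}>25^m$ for all $m\ge2$. Four exponentiations therefore raise the spread from $m$ to more than $\Delta$, and Lemma 6(a) gives $W_{81}=\mathcal A$. ∎
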